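# Dynamic unsplittable flows with path-change penalties: a short proof that two linear relaxations coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic unsplittable flow problem, every commodity is routed on one path per time step and pays for each change of path. Lamothe, Rachelson, Haït, Baudoin and Dupé proved that two formulations of this problem, the extended arc-path formulation and the path-sequence formulation, have linear relaxations of equal value. Their proof, like the shorter one available from coupling theory, builds a whole weighted family of path-sequences and verifies its weights. We give a proof that builds a single path-sequence and computes no weight. The sequence keeps its path as long as that path carries flow, and otherwise moves to a path whose flow has just increased. Three sign checks then show that every vertex of the polyhedron of a commodity is a path-sequence.

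## 1. Introduction

An unsplittable flow sends the demand of each commodity along a single path of a capacitated graph. In the dynamic problem, the graph and the commodities evolve over several time steps, as they do in a constellation of telecommunication satellites. Rerouting a user disturbs its traffic, so both overflows and path changes are penalized.

A model of this problem may choose paths one time step at a time and detect the changes with extra variables. It may also choose a whole sequence of paths at once. The second model is a Dantzig–Wolfe reformulation of the first, so its linear relaxation could be stronger. The main theoretical result of Lamothe et al. [2023, Proposition 1] is that it is not.

This note makes two contributions:

- We prove that result without splitting or recombining weighted sequences. The first model has three families of inequalities for each commodity. They are strict on a path-sequence exactly when it *uses*, *enters* or *leaves* a path, and this observation identifies the vertices.
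- We show that the same argument yields the stronger facts contained in the original proof: the integrality of the polyhedron of a commodity, and an explicit conversion between solutions of the two models.

Section 2 discusses earlier arguments. Section 3 gives the formulations and states the result, which is proved in Section 4. Section 5 concludes. The explicit conversion, which the proof does not need, is in Appendix A.

## 2. Related work

The path-sequence formulation is due to Gamvros and Raghavan [2012]. Lamothe et al. [2023] adapted it to penalized overflows, introduced the extended arc-path formulation, and proved the equivalence in their Appendix B. Their algorithm grows a family of weighted path-sequences one time step at a time. Each step has two extension phases, and sequences are split in both so that their weights match the prescribed flows. The path changes of the final family are then counted.

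The shortest earlier argument that we know is a probabilistic form of this construction. Two distributions can be coupled so that they disagree with probability equal to their total variation distance (see Angel and Spinka [2019, Theorem 1]). Chaining optimal couplings into a Markov chain is the classical way to randomize a fractional strategy for a metrical task system (see Cosson and Massoulié [2024, Proposition 2.1]). Written out in full, this proof defines transition probabilities, treats their vanishing denominators, verifies the marginals by induction, and computes the expected number of changes. The proof below has none of these steps, because it only looks at which quantities are positive.

Our method also has classical roots. Finding an integer solution inside the support of a fractional one is the basic step of flow decomposition [Ford and Fulkerson, 1962] and of the usual proof of Birkhoff's theorem on doubly stochastic matrices. In production planning, changeovers have long been modeled by a unit flow through time [Karmarkar and Schrage, 1985; Wolsey, 1997]. Our path-sequence can be seen as one step of the decomposition of such a flow. What we add is that this step can be made directly on the inequalities of the arc-path model, with no auxiliary network, and that one step is enough.

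## 3. Two formulations of the dynamic unsplittable flow problem

The data are the following:

- $T=\{0,\dots,\tau\}$ is the set of time steps, $E_t$ is the set of arcs available at time step $t$, and $c_{et}$ is the capacity of arc $e\in E_t$;
- $K$ is the set of commodities, $d^k\ge 0$ is the demand of commodity $k$, and $P^k_t$ is the finite set of paths that it may use at time step $t$;
- $\alpha\ge 0$ is the price of a path change, and $B$ is the total overflow tolerated free of charge at each time step.

An imposed initial path is the case where $P_0^k$ has one element. Both models relate the load $\ell_{et}$ of each arc to overflow variables $o_{et}$ and $o_t$ through

$$
\ell_{et}\le c_{et}+o_{et},\qquad \sum_{e'\in E_t}o_{e't}\le B+o_t,\qquad o_{et},\,o_t\ge 0\qquad \forall t\in T,\ \forall e\in E_t. \tag{1}
$$

Nothing below changes if both models omit (1) at time step $0$.

### 3.1. The path-sequence relaxation

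A path-sequence of commodity $k$ is an element $s=(s_0,\dots,s_\tau)$ of $S^k=P^k_0\times\dots\times P^k_\tau$. Let $N(s)$ be the number of time steps $t\ge1$ with $s_t\ne s_{t-1}$. The variable $\lambda^k_s$ is the share of commodity $k$ that follows $s$. The relaxation is

$$
\min\ \ \alpha\sum_{k\in K}\sum_{s\in S^k}N(s)\,\lambda^k_s+\sum_{t\in T}o_t
$$

subject to (1) with $\ell_{et}=\sum_{k}d^k\sum_{s\in S^k:\,e\in s_t}\lambda^k_s$ and, for each commodity $k$, to

$$
\sum_{s\in S^k}\lambda^k_s=1,\qquad \lambda^k_s\ge0\quad\forall s\in S^k. \tag{2}
$$

### 3.2. The extended arc-path relaxation

This model has two kinds of variables for each commodity:

- $x^k_{pt}$ is the share of commodity $k$ on path $p$ at time step $t$, with the convention $x^k_{pt}=0$ for $p\notin P^k_t$;
- $n^k_{pt}$ accounts for the share that moves onto path $p$ at time step $t\ge 1$.

The relaxation is

$$
\min\ \ \alpha\sum_{k\in K}\sum_{t\ge1}\sum_{p\in P^k_t}n^k_{pt}+\sum_{t\in T}o_t
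$$

subject to (1) with $\ell_{et}=\sum_k d^k\sum_{p\in P^k_t:\,e\in p}x^k_{pt}$ and, for each commodity $k$, to

$$\sum_{p\in P^k_t}x^k_{pt}=1\qquad\forall t\in T, \tag{3a}$$

$$x^k_{pt}\ge0\qquad\forall t\in T,\ \forall p\in P^k_t, \tag{3b}$$

$$n^k_{pt}\ge0\qquad\forall t\ge1,\ \forall p\in P^k_t, \tag{3c}$$

$$n^k_{pt}\ge x^k_{pt}-x^k_{p,t-1}\qquad\forall t\ge1,\ \forall p\in P^k_t. \tag{3d}$$

We write $Q^k$ for the polyhedron defined by (3a)–(3d). The upper bounds $\lambda^k_s\le1$ and $x^k_{pt}\le1$ are implied by the other constraints.

### 3.3. Equivalence of the two relaxations

**Proposition 1** (Lamothe et al. [2023]). *The optimal value $V_1$ of the extended arc-path relaxation equals the optimal value $V_2$ of the path-sequence relaxation.*

## 4. Proof of the equivalence with a single path-sequence

### 4.1. Two facts on polyhedra

We use two textbook properties of any polyhedron $Q$ contained in the nonnegative orthant [Schrijver, 1986, Chapter 8].

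- **(F1)** A vertex $z$ of $Q$ is the only point of $Q$ that satisfies with equality all the inequalities that are tight at $z$.
- **(F2)** Every point of $Q$ is a convex combination of vertices of $Q$ plus a nonnegative vector.

Fact (F2) is Minkowski's theorem, since $Q$ contains no line and its recession directions are nonnegative.

### 4.2. The proof

**Proof of Proposition 1.** The first two steps concern one commodity, whose index we drop.

*The point of a path-sequence.* Say that a path-sequence $s$ **uses** $p$ at time step $t$ if $s_t=p$, **enters** $p$ if $s_t=p\ne s_{t-1}$, and **leaves** $p$ if $s_{t-1}=p\ne s_t$. Let $z^s$ be the 0–1 point in which $x_{pt}$ indicates that $s$ uses $p$ at $t$, and $n_{pt}$ indicates that $s$ enters $p$ at $t$. Then $z^s\in Q$. Its slacks in (3b), (3c) and (3d) are the indicators that $s$ uses, enters and leaves $p$ at $t$, respectively.

*Every vertex is a path-sequence.* Let $z=(x,n)\in Q$. We build a path-sequence $s$ that always sits on a path with positive flow. Start on any path $p$ with $x_{p0}>0$. At time step $t\ge1$, keep the current path $p$ if $x_{pt}>0$. Otherwise $p$ has lost flow, so by (3a) some path $q$ has gained flow, that is, $x_{qt}>x_{q,t-1}$. Move to $q$.

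Paths with positive flow are admissible, so $s\in S$. For every $t$ and every $p\in P_t$:

- if $s$ uses $p$ at $t$, then $x_{pt}>0$, so (3b) is strict at $z$;
- if $s$ enters $p$ at $t$, then $n_{pt}\ge x_{pt}-x_{p,t-1}>0$, so (3c) is strict at $z$;
- if $s$ leaves $p$ at $t$, then $n_{pt}\ge0>x_{pt}-x_{p,t-1}$, so (3d) is strict at $z$.

Hence

$$
\text{every inequality that is tight at } z \text{ is tight at } z^s. \tag{4}
$$

If $z$ is a vertex, (F1) gives $z=z^s$.

*Comparison of the values.* For weights $\lambda^k$ satisfying (2), let $z(\lambda^k)=\sum_s\lambda^k_s z^s\in Q^k$. The point $z^s$ loads the same arcs as $s$, and its $n$-coordinates sum to $N(s)$. By linearity, $z(\lambda^k)$ and $\lambda^k$ have the same loads and the same penalty in their respective models. Keeping the overflow variables unchanged, we get $V_1\le V_2$.

Conversely, take a feasible solution of the extended arc-path relaxation. By (F2) and the previous step, each commodity has weights $\lambda^k$ satisfying (2) and

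$$
z(\lambda^k)\le (x^k,n^k)\quad\text{coordinatewise}. \tag{5}
$$

Since $d^k\ge0$ and $\alpha\ge0$, these weights increase neither the loads nor the penalty. With the same overflow variables, they form a feasible solution of the path-sequence relaxation that costs no more. Thus $V_2\le V_1$. ∎

### 4.3. Consequences

**Same flows and same path changes.** On both sides of (5), the $x$-coordinates of each time step sum to one, so (5) is an equality on these coordinates. Suppose that $n^k$ is as small as possible, that is, $n^k_{pt}=\max(0,x^k_{pt}-x^k_{p,t-1})$. Then (5) is also an equality on the $n$-coordinates, because $z(\lambda^k)$ satisfies (3c) and (3d). This is the decomposition property established in Appendix B of Lamothe et al. [2023].

**Integrality.** The same remark shows that $Q^k$ is the convex hull of the points $z^s$, plus the nonnegative orthant of the $n$-coordinates. It is therefore the convex hull of its integer points.

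**Other prices and path sets.** As (5) holds in every coordinate, the price of entering a path may be any nonnegative number depending on the commodity, the path and the time step. The sets $P^k_t$ are arbitrary, so restricted path sets are covered as well.

## 5. Conclusion

The two relaxations agree because every fractional routing of a commodity admits a path-sequence that uses only paths carrying flow, enters only paths gaining flow, and leaves only paths losing flow. These three conditions match the three families of inequalities of the extended arc-path model. Exhibiting one such sequence replaces the construction and verification of a full convex combination.

## Appendix A. Computing the weights of the path-sequences

Property (4) was proved at every point of $Q$, not only at vertices. Repeating it, as in flow decomposition, computes the weights in (5). This also gives a proof of Proposition 1 that uses neither (F1) nor (F2).

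*Algorithm.* Given $z\in Q$, start with $r=z$, $\mu=1$ and $\lambda=0$. Throughout, the remainder $r=z-\sum_s\lambda_sz^s$ satisfies (3b)–(3d), and its flows sum to $\mu=1-\sum_s\lambda_s$ at each time step. While $\mu>0$:

1. Build the path-sequence $s$ of Section 4.2 for the point $r/\mu\in Q$.
2. Let $\varepsilon$ be the smallest slack at $r$ among the inequalities that are strict at $z^s$.
3. Add $\varepsilon$ to $\lambda_s$, subtract $\varepsilon z^s$ from $r$, and subtract $\varepsilon$ from $\mu$.

*Correctness.* We have $\varepsilon>0$ by (4). We also have $\varepsilon\le\mu$, because $\varepsilon$ is at most the flow of $r$ on $s_0$ at time step $0$. The inequalities (3b)–(3d) are homogeneous, and their slacks at $z^s$ are 0 or 1. After step 3 they therefore still hold, those that were tight remain tight, and at least one more becomes tight. So the number of rounds is at most the number of strict inequalities at $z$. At the end $\mu=0$ and $r\ge0$, which are (2) and (5).

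*Example.* Consider three paths $a,b,c$, all admissible at time steps 1 and 2, with the flows below and with $n$ as small as possible.

| Path | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| $a$ | 1 | 0.6 | 0 |
| $b$ | 0 | 0.4 | 0.7 |
| $c$ | 0 | 0 | 0.3 |

The first sequence stays on $a$ until time step 2, where $a$ is empty, and may then move to $b$. This gives $aab$ with weight $0.3$. The next two rounds give $aac$ with weight $0.3$ and $abb$ with weight $0.4$. The weighted number of path changes is $1$, which equals $n_{b1}+n_{b2}+n_{c2}=0.4+0.3+0.3$.
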